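# The Price of a Piece: Minimax Regret of Piecewise and Multimodal Nonlinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear bandit is often handled by cutting it into $m$ simple pieces of dimension $d$ and running a bandit algorithm in each. Under finite-variance noise this gives regret $d\sqrt{mT}$. We show that the minimax regret is polynomially smaller, and determine it in two models. The first is the piecewise generalized linear bandit with fixed ellipsoidal pieces and noise with a bounded moment of order $p=1+\epsilon$. With $q=p/(p-1)$, its minimax regret is
$$\widetilde\Theta\Big(\big(d^{1+q/2}+m\,d^{\max\{3,q\}/2}\big)^{1/q}\,T^{1/p}\Big).$$
This equals $(d+d^{3/4}\sqrt m)\sqrt T$ at $\epsilon=1$ and has a phase transition at $\epsilon=1/2$. The second model consists of all smooth rewards that fall off quadratically from an unknown set of at most $m$ points. Here we find the leading term up to constants, with no logarithms. It is $(d+d^{3/4}\sqrt m)\sqrt T$ for $\epsilon=1$ and $m^{1/q}T^{1/p}$ for $\epsilon<1$. Both results rest on measuring the height of a piece from partway up, without reaching its top.

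## 1 Introduction

A learner acting under uncertainty pays for information with lost reward, and bandit theory measures this payment as regret. For $m$ unrelated arms the minimax regret is of order $\sqrt{mT}$ (Audibert and Bubeck, 2009). For a linear reward on a $d$-dimensional ball it is $d\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010), and the same holds for a smooth strongly concave reward (Shamir, 2013). The generalized linear bandit (GLB) adds a monotone link function (Filippi et al., 2010). In each of these continuous models the reward has a single hill.

Nonlinear rewards can have many hills. Zheng, Wu, Zhou and Liu (2026) approach the nonlinear bandit (NB) through the piecewise GLB (PGLB), in which each of $m$ known regions has its own parameter and link. Under heavy-tailed noise they obtain regret $\widetilde{\mathcal O}(mdT^{1/(1+\epsilon)})$, with a coefficient inversely proportional to a gap between the pieces and to the smallest slope $\kappa$ of the links. They then treat nonlinear rewards with a unique maximizer. They ask for lower bounds, order-optimal algorithms, and an extension to several maximizers.

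Behind these questions lies a basic one: how much regret does one more piece cost? The natural guess multiplies the two classical rates and gives $d\sqrt{mT}$. It corresponds to solving every competitive piece to the accuracy $\eta$ at which the pieces are compared, at regret $d^2/\eta$ each.

This guess is wrong. To discard a piece, the learner needs only its height. Reaching a point within $\gamma$ of the top costs regret $d^2/\gamma$. The height that remains is essentially a squared gradient norm, which can be measured to accuracy $\eta$ with $d/\eta^2$ pulls that lose $\gamma$ each. The total
$$d^2/\gamma+\gamma d/\eta^2$$
is smallest at $\gamma=\sqrt d\,\eta$, where it is of order $d^{3/2}/\eta$. We prove that this compromise is optimal and work out how heavy tails change it.

### 1.1 Main Contributions

We first give a reduction, Probe-and-Climb, that turns a procedure for measuring heights into a bandit algorithm without losing a logarithmic factor (Theorem 1).

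We then determine the minimax regret of the PGLB with fixed ellipsoidal pieces for every $\epsilon\in(0,1]$ (Theorems 2 and 3). No gap is assumed, and the leading term does not depend on the links. For large $m$, the saving over solving every piece is $d^{1/4}$ at $\epsilon=1$ and $d^{1/3}$ at $\epsilon=1/2$. The shape of the pieces matters: for cubes, $d\sqrt{mT}$ is optimal up to logarithms (Proposition 1).

Finally, we treat smooth nonlinear rewards with at most $m$ competitive peaks, whose locations, heights and curvatures are all unknown. The upper and lower bounds on the leading term match up to a factor that depends only on $\epsilon$ (Theorem 4).

### 1.2 Related Work

Heavy-tailed bandits were systematically studied by Bubeck et al. (2013). We use their median-of-means approach and their device of hiding the signal in rare large rewards. For one linear piece, Tajdini et al. (2025) obtain regret $\widetilde{\mathcal O}(d^{1/2+1/q}T^{1/p})$. Running their elimination scheme in every piece leads to the benchmark $(md^{1+q/2})^{1/q}T^{1/p}$.

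Kong et al. (2020) showed that an optimal value can be easier to estimate than an optimal policy. The closest work to ours is that of Maiti, Xu and Jamieson (2026). They estimate the norm of a linear reward by sampling random directions, and so identify an $\eta$-optimal action in a union of $m$ balls with $\widetilde{\mathcal O}((md+d^2)/\eta^2)$ samples under sub-Gaussian noise. The preprint arXiv:2612.11476 studies how geometry and adaptivity affect the sample cost of value estimation. These results count samples, so the place where a measurement is made costs nothing. For regret the place matters, and it produces the exponent $3/4$.

For smooth rewards with finitely many maximizers, regret of order $\sqrt T$ up to logarithms is known (Auer et al., 2007; Bubeck et al., 2011; Bull, 2015). To our knowledge, the optimal joint dependence on $d$ and $m$ was not known. Akhavan et al. (2020) estimate the optimal value of a single strongly convex function. Réveillard and Combes (2025) study instance-dependent regret for multimodal rewards on finitely many arms.

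## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean or operator norm, $B_d$ the closed unit ball, and $P_V$ the orthogonal projection onto $V$. Fix $\epsilon\in(0,1]$ and set
$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon}\ge2 .$$
The positive constants $c,C$ depend only on $\epsilon$ and may change from line to line. The notation $\widetilde{\mathcal O}$ also hides powers of logarithms of the problem parameters. Throughout, $m\ge2$ and the horizon $T\ge2$ is known.

### 2.1 Bandits with Heavy-tailed Noise

In round $t$ the learner chooses $X_t$ from a fixed set and observes $r_t=b(X_t)+\varepsilon_t$. Let $\mathcal F_{t-1}$ contain the past, the learner's randomness so far, and $X_t$.

**Assumption 1.** $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|\varepsilon_t|^p\mid\mathcal F_{t-1}]\le1$.

Any other known moment bound reduces to this one by rescaling. With $b^*=\max b$, the regret is $\mathcal R(T)=\sum_{t\le T}(b^*-b(X_t))$.

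When the actions are grouped into pieces, the *height* $v_i$ is the largest mean reward in piece $i$, and $\Delta_i=b^*-v_i$. The *inner regret* of an action $x$ in piece $i$ is $v_i-b(x)$.

### 2.2 Median of Means

We use the following standard facts, proved in Appendix A.

**Lemma 1.** Conditionally on any past, the mean reward of an action can be estimated

1. within $\xi$, with probability at least $1-\delta$, from $C\lceil\xi^{-q}\rceil\log(2/\delta)$ pulls;
2. with root mean square error at most $\xi$, from $C\lceil\xi^{-q}\rceil$ pulls.

## 3 The Probe-and-Climb Method

Suppose we know numbers $v_0,\eta_0$ with $|v_i-v_0|\le2\eta_0$ for all $i$. We call $\eta_0,\eta_0/2,\eta_0/4,\dots$ the *accuracies*. The method uses two subroutines, whose guarantees must hold conditionally on any past.

**Definition 1.** Let $A\ge1$. An *$(A,W)$-probe* takes a piece $i$ and an accuracy $\eta$ with $A\eta^{-q}\le T$. It returns a number that is within $\eta$ of $v_i$ with probability at least $7/8$, and its expected regret is at most
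$$A\eta^{-q}(\eta+\Delta_i)+W .$$
A *$U$-climb* plays in a given piece for up to $T$ rounds, with expected inner regret at most $U$.

From a probe we build an estimator with light tails. $\mathrm{Estimate}(i,\eta)$ starts from $\hat v=v_0$. For $j=\log_2(\eta_0/\eta),\dots,1,0$, it takes the median of $C(j+1)$ probes of accuracy $2^j\eta$. It then replaces $\hat v$ by the point of $[\hat v-2^{j+1}\eta,\hat v+2^{j+1}\eta]$ nearest to that median.

> **Algorithm 1: Probe-and-Climb**
>
> 1. Set $\eta_*=(mA/T)^{1/q}$ and $\mathrm{clock}=0$. Draw $\tau$ uniformly from $[0,T]$. Set $I_i=+\infty$ and $\eta_i=\eta_0$ for $i=1,\dots,m$.
> 2. Select a piece $i$ with the largest index $I_i$, and add $A\eta_i^{-q}$ to the clock.
> 3. If $\mathrm{clock}>\tau$, climb piece $i$ for all remaining rounds.
> 4. Otherwise set $I_i=\mathrm{Estimate}(i,\eta_i)+\eta_i^2/\eta_*$, halve $\eta_i$, and return to line 2.

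The clock is an accounting device and does not count actual rounds.

**Theorem 1.** Let $J$ be the number of accuracies with $A\eta^{-q}\le T$. Algorithm 1 satisfies
$$\mathbb E[\mathcal R(T)]\le U+C(mA)^{1/q}T^{1/p}+CmJ^3W .$$

Thus $A$ is the price of a piece, and the full cost $U$ of optimization is paid only once.

## 4 Piecewise GLB

An action is now a pair $(i,x)$ with $1\le i\le m$ and $x\in B_d$. Its mean reward is
$$b(i,x)=\mu_i\big(a_i+\langle x,\theta_i\rangle\big),$$
where $a_i$ and $\theta_i$ are unknown. After an affine change of coordinates in each piece, this covers the PGLB of Zheng et al. (2026) whenever the feasible set is a fixed union of ellipsoids. Let $S,L,K\ge1\ge\kappa>0$ be known.

**Assumption 2.** $|a_i|+\|\theta_i\|\le S$ for every $i$.

**Assumption 3.** The links are known, and $|\mu_i(0)|\le LS$. On $[-S,S]$ they satisfy $\kappa\le\mu_i'\le L$ and $|\mu_i''|\le K\mu_i'$.

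The last inequality is the usual self-concordance condition (see Sawarni et al., 2024). Define
$$D=d^{\max\{3,q\}/2}=\begin{cases}d^{3/2},&\epsilon\ge1/2,\\ d^{q/2},&\epsilon\le1/2.\end{cases}$$

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 with the subroutines of Appendix C satisfies
$$\mathbb E[\mathcal R(T)]\le\widetilde{\mathcal O}\Big(\big(d^{1+q/2}+mD\big)^{1/q}T^{1/p}+mLS\,d^{1+q}(K/\kappa)^q\Big).$$

The probe climbs until its inner regret is about $\sqrt d\,\eta$ and then measures the remaining height. Heavy tails make precise measurements expensive, so this last step is recursive. It measures many coordinates coarsely, and then corrects the result by measuring fewer and fewer coordinates more and more finely.

**Theorem 3.** Take identity links, $a_i=0$ and $\|\theta_i\|\le1$. Let $T\ge4md^{(q+3)/2}$. For every algorithm:

1. Some instance with independent standard Gaussian noise has
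$$\mathbb E[\mathcal R(T)]\ge c\,\big(d+d^{3/4}\sqrt m\big)\sqrt T .$$
2. Some instance satisfying Assumption 1 has
$$\mathbb E[\mathcal R(T)]\ge \frac{c}{\sqrt{\log T}}\big(d^{1+q/2}+mD\big)^{1/q}T^{1/p}.$$

These instances fit the original PGLB formulation, with parallel discs in $B_{d+1}$ as the pieces. For them, Theorems 2 and 3 match up to logarithms once $T\ge4md^{2+2q}$.

They are also ordinary linear bandits on the union of balls considered by Maiti et al. (2026). For $m\ge d$, their algorithm finds an action with error $\widetilde{\mathcal O}(\sqrt{md/T})$ from $T$ samples. By Theorem 3, the worst-case average regret of every algorithm is larger than this by a factor $d^{1/4}$, up to logarithms.

With identity links and Gaussian noise, regret $\widetilde{\mathcal O}(d\sqrt{mT})$ is attainable for pieces of any shape, by applying the finite-action bound to a net (Lattimore and Szepesvári, 2020, Chapter 22). Some restriction on the shape is needed to beat it.

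**Proposition 1.** Let each piece be $[-1,1]^d$, with mean reward $\langle x,\theta_i\rangle$, $\|\theta_i\|_1\le1$, and standard Gaussian noise. If $d$ exceeds a universal constant and $T\ge4md^2$, the minimax regret is at least $cd\sqrt{mT}/\log d$.

## 5 Nonlinear Bandit

We now remove both the parametric form and the known partition. The action set is $B_d$. Let $\mathcal N$ be the class of functions satisfying the next two assumptions, with known $M,C_1,m$.

**Assumption 4.** $b\in C^3(B_d)$, and $b$ and its first three derivatives are bounded in norm by $M$.

**Assumption 5.** There is an unknown set $Z\subset\frac12B_d$ with $1\le|Z|\le m$ such that
$$b^*-b(x)\ge C_1\operatorname{dist}(x,Z)^2\qquad\text{for all }x\in B_d.$$

Assumption 5 is the quadratic case of the growth condition of Zheng et al. (2026), with a finite set in place of one point. The points of $Z$ need not be maximizers, so near-ties between peaks are allowed.

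**Theorem 4.** Set
$$\Psi=\begin{cases}d+d^{3/4}\sqrt m,&\epsilon=1,\\ m^{1/q},&\epsilon<1.\end{cases}$$

1. Under Assumptions 1, 4 and 5, there is an algorithm with
$$\mathbb E[\mathcal R(T)]\le C\,\Psi\,T^{1/p}+C'\log T,$$
where $C$ depends only on $\epsilon$, and $C'$ depends on $\epsilon,d,m,M,C_1$.
2. Fix $d$ and $m$. If $M$ is large enough and $C_1$ is small enough, the minimax regret over $\mathcal N$ is at least $c\,\Psi\,T^{1/p}$ for all large $T$. For $\epsilon=1$ this holds with standard Gaussian noise.

The curse of dimensionality affects only $C'$, which pays for a coarse search for the peaks. For $\epsilon=1$, the number of peaks does not change the order of the leading term until it exceeds $\sqrt d$.

For $\epsilon<1$, the dimension disappears from the leading term. When the curvature is bounded below, widely spaced finite differences locate a peak cheaply, and only the comparison of heights remains. This does not contradict Theorem 3, whose hard instances become flatter as $T$ grows.

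## 6 Conclusion and Future Work

We have determined the cost of an additional ellipsoidal piece, and of an additional smooth peak. Under finite variance, comparing it with its competitors at accuracy $\eta$ costs regret $d^{3/2}/\eta$, while optimizing it to that accuracy costs $d^2/\eta$.

Several questions remain. Our bounds concern fixed action sets, and we have no formula for the price of a general convex piece. Theorem 3(2) uses noise that depends on the history, as Assumption 1 permits. The rate for $\epsilon<1$ may be smaller when each action has a fixed noise law. Theorem 4 does not cover degenerate peaks or a continuum of maximizers.

## Appendix A. Proofs of Lemma 1 and Theorem 1

For the analysis, we continue the interaction without noise after round $T$, so that every subroutine finishes. Only the first $T$ pulls are charged. Symbols introduced in a proof are local to it.

**Proof of Lemma 1.** For martingale differences and $1\le p\le2$, we have $\mathbb E|\sum_t\varepsilon_t|^p\le2\sum_t\mathbb E|\varepsilon_t|^p$ (von Bahr and Esseen, 1965). So the mean of a block of $n$ pulls has error above $y$ with conditional probability at most $2n^{1-p}y^{-p}$.

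For $n\ge C\xi^{-q}$ and $y=\xi$, this is at most $1/8$. Azuma's inequality for the number of bad blocks gives part 1.

The median of five blocks has error above $y$ with probability at most $10(2n^{1-p}y^{-p})^3$. Since $3p>2$, its mean square error is at most $Cn^{-2/q}$, which gives part 2. ∎

**Lemma 2.** Conditionally on the past, the error $e$ of $\mathrm{Estimate}(i,\eta)$ satisfies $\mathbb E|e|^{q+1}\le(4\eta)^{q+1}$. The expected regret of the call is at most $CA\eta^{-q}(\eta+\Delta_i)+CJ^2W$.

**Proof.** Choose the constant in Estimate so that the median at stage $j$ misses its accuracy with probability at most $2^{-(q+2)(j+1)}$.

If no earlier stage has failed, stage $j$ starts with error at most $2^{j+1}\eta$. Its interval then contains $v_i$, so a successful stage ends with error at most $2^j\eta$. If stage $j$ is the first to fail, the remaining moves have total length at most $2^{j+2}\eta$, and so $|e|\le3\cdot2^{j+1}\eta$. Hence
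$$\mathbb E|e|^{q+1}\le\eta^{q+1}\Big(1+3^{q+1}\sum_{j\ge0}2^{-(j+1)}\Big)\le(4\eta)^{q+1}.$$
The regret bound follows by summing $C(j+1)\big[A(2^j\eta)^{-q}(2^j\eta+\Delta_i)+W\big]$ over $j<J$. ∎

**Proof of Theorem 1.** Consider the run in which $\tau$ is replaced by $T$. Its selections divide the clock interval $[0,T]$ into subintervals. Let $i(s)$ be the piece selected for clock time $s$, and put
$$G=\int_0^T\Delta_{i(s)}\,ds .$$
The actual run follows this one until it climbs piece $i(\tau)$. Since $\tau$ is independent and uniform, the climb has expected regret at most $U+\mathbb EG$.

Each piece is estimated at most once at each accuracy. Separating the calls with $\eta\le\eta_*$ from the others gives
$$\sum_{\text{calls}}A\eta^{1-q}\le T\eta_*+2mA\eta_*^{1-q}=3T\eta_* .$$
By Lemma 2, the total expected regret is at most $U+C\,\mathbb EG+CT\eta_*+CmJ^3W$. It remains to show that $\mathbb EG\le CT\eta_*$.

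As in the analysis of MOSS (Audibert and Bubeck, 2009), we first control the underestimation of a best piece $i^*$. Let $e_{i,\eta}$ be the absolute error of the call on piece $i$ at accuracy $\eta$, and let it be zero if that call is not made. The index of $i^*$ is always at least $b^*-Y$, where
$$Y=\sum_\eta\big(e_{i^*,\eta}-\eta^2/\eta_*\big)_+ .$$
Since $(e-w)_+\le\min\{e,e^3/w^2\}$ and $q+1\ge3$, Lemma 2 gives
$$\mathbb EY\le\sum_\eta\min\{4\eta,\,64\eta_*^2/\eta\}\le C\eta_*.$$

Pieces with $\Delta_i\le2Y+4\eta_*$ contribute at most $T(2Y+4\eta_*)$ to $G$. Consider any other piece $i$. Because $4\eta_*<\Delta_i\le4\eta_0$, its first selection contributes at most $4A\eta_0^{1-q}\le4A\eta_*^{1-q}$.

After a call at accuracy $\eta$, this piece can be selected again only if
$$\Delta_i/2\le\eta^2/\eta_*+e_{i,\eta}.$$
Put $\bar\eta=\sqrt{\Delta_i\eta_*}/2$. For $\eta\le\bar\eta$, the condition requires $e_{i,\eta}\ge\Delta_i/4$, which has probability at most $(16\eta/\Delta_i)^{q+1}$. The expected contribution of these later selections is therefore at most
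$$2^qA\Delta_i\Big(\sum_{\eta>\bar\eta}\eta^{-q}+\sum_{\eta\le\bar\eta}\eta^{-q}\Big(\frac{16\eta}{\Delta_i}\Big)^{q+1}\Big)\le CA\big(\Delta_i^{1-q/2}\eta_*^{-q/2}+\bar\eta\,\Delta_i^{-q}\big)\le CA\eta_*^{1-q}.$$
The last step uses $q\ge2$ and $\Delta_i>\eta_*$. Summing over $i$ gives $\mathbb EG\le CT\eta_*=C(mA)^{1/q}T^{1/p}$. ∎

## Appendix B. Norm Estimation Analysis

Let $G$ be an unknown vector in a Euclidean space of dimension $d$ or $d-1$. A *measurement* of accuracy $\xi$ in a unit direction $w$ returns $\langle G,w\rangle$ with an arbitrary error of size at most $\xi$. Its *price* is $\xi^{-q}$.

**Lemma 3.** Suppose $\|G\|\le\rho$ and $10^{-3}d^{-1/2}\le\delta\le1$, and let $\Lambda\ge1$. With probability at least $1-e^{-\Lambda}$, one can estimate $\|G\|^2$ within $\delta\rho^2$ at total price
$$\widetilde{\mathcal O}\Big(\Lambda\,(\sqrt d/\rho)^q\,\delta^{-\max\{2,q/2\}}\Big).$$
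The procedure makes $\widetilde{\mathcal O}(d)$ measurements, with accuracies between $\rho/\widetilde{\mathcal O}(d)$ and $\rho/2$.

**Proof.** Let $k_0$ be the dimension. The case $k_0=0$ is trivial, and otherwise $k_0\ge d/2$. Let $J$ be the least integer with $4^{-J}\le\delta/2$, and set
$$s_j=2^{-j}\rho/\sqrt{k_0},\qquad\tau=\delta s_0^2/(4J).$$
For $j<J$ we have $\tau/s_j^2\le1/2$.

At stage $j$ we hold a subspace $V_j$ of dimension $k_j$. We also have a residual $G_j\in V_j$, equal to $P_{V_j}G$ minus a known vector, with
$$N_j:=\|G_j\|^2/k_j\le s_j^2 .$$
Initially $V_0$ is the whole space and $G_0=G$. A measurement of $G$ in a direction of $V_j$ gives a measurement of $G_j$. For $j=0,\dots,J-1$ we perform three operations.

*Project.* Draw a uniformly random subspace $V_{j+1}\subset V_j$ of dimension
$$k_{j+1}=\min\big\{k_0,\lceil C(\Lambda+J)s_j^4/\tau^2\rceil\big\}\le k_j,$$
and put $F=P_{V_{j+1}}G_j$. Projection onto a random $k$-dimensional subspace preserves the squared norm per dimension within a factor $1\pm y$, except with probability $2e^{-cky^2}$, for $y\le1/2$ (Dasgupta and Gupta, 2003). There is no error if $k_{j+1}=k_j$. So, with probability at least $1-e^{-\Lambda}$, every stage satisfies
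$$\big|\,\|F\|^2/k_{j+1}-N_j\big|\le\tau .$$

*Measure coarsely.* Measure $F$ along an orthonormal basis of $V_{j+1}$ with accuracy $s_{j+1}$, obtaining $\hat F$. Set $G_{j+1}=F-\hat F$. Then $N_{j+1}\le s_{j+1}^2$ and $\|\hat F\|\le2s_j\sqrt{k_{j+1}}$.

*Correct.* We have the identity
$$\|F\|^2/k_{j+1}=N_{j+1}+Q_j,\qquad Q_j=\big(2\langle\hat F,F\rangle-\|\hat F\|^2\big)/k_{j+1}.$$
If $\hat F=0$, then $Q_j=0$. Otherwise make one measurement in the direction of $\hat F$, with accuracy $\xi_j=\min\{s_{j+1},\tau\sqrt{k_{j+1}}/(4s_j)\}$. It gives an estimate $\hat Q_j$ with $|\hat Q_j-Q_j|\le\tau$.

Thus $|N_j-N_{j+1}-\hat Q_j|\le2\tau$. Summing over the stages,
$$\Big|N_0-\sum_{j<J}\hat Q_j\Big|\le2J\tau+s_J^2\le\delta s_0^2 .$$
The output $k_0\sum_j\hat Q_j$ therefore has the required accuracy.

For either value of the minimum defining $k_{j+1}$, we have $\xi_j\ge cs_j/J$. When $k_{j+1}=k_0$, this uses $\delta\sqrt{k_0}\ge c$. The total price is
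$$\widetilde{\mathcal O}\Big(\Lambda\sum_{j<J}s_j^{4-q}/\tau^2\Big)=\widetilde{\mathcal O}\Big(\Lambda s_0^{-q}\delta^{-2}\sum_{j<J}2^{j(q-4)}\Big).$$
Since $2^J\le C\delta^{-1/2}$, all the claims follow. ∎

## Appendix C. Proof of Theorem 2

Fix a piece and drop its subscript. Write $z(x)=a+\langle x,\theta\rangle$, $r=\|\theta\|$ and $z^*=a+r$.

A *reading* of level $\gamma$ and accuracy $\xi\le\gamma$ is an estimate of $z(x)$ within $\xi$, at a point with $z^*-z(x)\le5\gamma$. Its *price* is $\xi^{-q}$ and its *loss* is $\gamma\xi^{-q}$. We first show how to estimate $z^*$ within a given $\omega\le1$ at total loss $\widetilde{\mathcal O}(D\omega^{1-q})$.

**Step 1: find the scale.** Start from $\rho=S$ and maintain $r\le\rho$. While $\rho>\omega/2$, apply Lemma 3 to $\theta$ with $\delta=1/16$. A measurement in direction $w$ is the difference of two readings of level $\rho$, at $w$ and at $0$.

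If the estimate of $r^2$ is at most $3\rho^2/16$, then $r\le\rho/2$, and we halve $\rho$. Otherwise $\rho/3\le r\le\rho$, and we go to Step 2. If the loop ends with $\rho\le\omega/2$, we return a reading at $0$ of level $\omega$ and accuracy $\omega/2$.

The loss of Step 1 is $\widetilde{\mathcal O}(d^{q/2}\omega^{1-q})$.

**Step 2: climb partway.** Keep a unit vector $u$ and a number $t\in(0,1]$, and put $\gamma=t\rho$. We maintain
$$r-\langle u,\theta\rangle\le2\gamma. \tag{1}$$
This holds initially, with $t=1$ and any $u$. Define
$$\beta=t\langle u,\theta\rangle,\qquad G=\sqrt t\,P_{u^\perp}\theta,\qquad x_0=(1-t)u .$$
By (1), $\|P_{u^\perp}\theta\|^2\le4\gamma\rho$, so $\|G\|\le2\gamma$. For a unit vector $w\perp u$, the points $u$, $x_0$ and $x_0+\sqrt t\,w$ lie in $B_d$ and satisfy $z^*-z\le5\gamma$. Also
$$\beta=z(u)-z(x_0),\qquad\langle G,w\rangle=z(x_0+\sqrt t\,w)-z(x_0).$$
So $\beta$ and $G$ can be measured through readings of level $\gamma$.

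While $\gamma>\sqrt d\,\omega$, measure $\beta$ within $\gamma/24$ and each coordinate of $G$ within $\gamma/(24\sqrt d)$. Replace $u$ by the direction of
$$\hat\theta=(\hat\beta/t)u+\hat G/\sqrt t,$$
and halve $t$.

We check that (1) is preserved. In terms of the old $u$ and $t$, the error $\hat\theta-\theta$ has size at most $\rho/24$ along $u$, and at most $\sqrt t\rho/24$ orthogonally to $u$. Moreover,
$$\|P_{\theta^\perp}u\|=\|P_{u^\perp}\theta\|/r\le6\sqrt t.$$
Hence the component of $\hat\theta$ orthogonal to $\theta$ has norm at most $7\sqrt t\rho/24$, and its component along $\theta$ is at least $\rho/4$. The angle $\phi$ between $\hat\theta$ and $\theta$ satisfies $\tan\phi\le7\sqrt t/6$. Therefore
$$r(1-\cos\phi)\le\tfrac12\rho\tan^2\phi\le t\rho,$$
which is (1) for $t/2$.

An iteration has loss at most $Cd^{1+q/2}\gamma^{1-q}$. The loss of Step 2 is thus at most $Cd^{3/2}\omega^{1-q}$.

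**Step 3: measure the remaining height.** Now $\omega/2\le\gamma\le\sqrt d\,\omega$. With $Q=\|G\|^2$, we have $\sqrt{\beta^2+tQ}=tr\ge\gamma/3$, and
$$z^*=z(u)+\Phi(\beta,Q),\qquad\Phi(\beta,Q)=\frac{\sqrt{\beta^2+tQ}-\beta}{t}\in[0,2\gamma].$$
Estimate $z(u)$ and $\beta$ within $\omega/100$. Apply Lemma 3 to $G$, with radius $2\gamma$ and $\delta=\omega/(400\gamma)$, and take the positive part. This gives $\hat Q\ge0$ with $|\hat Q-Q|\le\omega\gamma/100$. Return $\hat z(u)+\Phi(\hat\beta,\hat Q)$.

To bound the error, first move $\beta$ to $\hat\beta$. Along the way, $H=\sqrt{\beta^2+tQ}$ stays above $\gamma/4$, and $\partial_\beta\Phi=-\Phi/H$. So $\Phi$ changes by at most
$$2\gamma\big(e^{\omega/(25\gamma)}-1\big)\le\omega/10.$$
Replacing $Q$ by $\hat Q$ then changes $\Phi$ by at most $|\hat Q-Q|/H\le\omega/25$. The total error is below $\omega$.

The loss of Step 3 is
$$\widetilde{\mathcal O}\Big(d^{q/2}\omega^{1-q}(\gamma/\omega)^{\max\{3-q,\,1-q/2\}}+\sqrt d\,\omega^{1-q}\Big).$$
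For $q\le3$ the exponent of $\gamma/\omega$ is $3-q$, and $\gamma/\omega\le\sqrt d$ gives $\widetilde{\mathcal O}(d^{3/2}\omega^{1-q})$. For $q\ge3$ the exponent is nonpositive, which gives $\widetilde{\mathcal O}(d^{q/2}\omega^{1-q})$.

Altogether the loss is $\widetilde{\mathcal O}(D\omega^{1-q})$. Every level is at least $\omega/2$, so the price is $\widetilde{\mathcal O}(D\omega^{-q})$. There are $\widetilde{\mathcal O}(d)$ readings, each with $\xi\ge\gamma/\widetilde{\mathcal O}(d)$.

**Step 4: implement the readings.** Estimate $\mu(z(x))$ by Lemma 1(1), clip to the range of $\mu$, and invert. Reward accuracy $\kappa\xi$ always gives accuracy $\xi$ for $z(x)$.

Before Step 1, use this to estimate $z$ at $0$ and at the coordinate vectors, within $1/(3K\sqrt d)$. This determines $z^*$ within $1/K$. Let $\lambda$ be the value of $\mu'$ at that estimate, clipped to $[-S,S]$. Since $\log\mu'$ is $K$-Lipschitz,
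$$e^{-1-K|z-z^*|}\le\mu'(z)/\lambda\le e^{1+K|z-z^*|}\qquad\text{on }[-S,S]. \tag{2}$$

For a reading of level $\gamma\le1/K$, (2) shows that reward accuracy $e^{-7}\lambda\xi$ suffices. The reading takes $\widetilde{\mathcal O}(1+(\lambda\xi)^{-q})$ pulls, each with inner regret at most $5e^6\lambda\gamma$.

At levels above $1/K$, use reward accuracy $\kappa\xi$. Those readings, the initial calibration, and the terms "$1$" above account for $\widetilde{\mathcal O}(d^{1+q}(K/\kappa)^q)$ pulls. Each has regret at most $4LS$.

Choose the confidence parameters so that the whole procedure fails with probability at most $1/(8T)$. This costs logarithmic factors, and failures add at most $LS$ to the expected regret.

**The probe.** Given $\eta$, take $\omega=\min\{1/K,\eta/(e^2\lambda)\}$. Apply $\mu$ to the clipped estimate of $z^*$. By (2), the result is within $\eta$ of the height.

Apart from the additive terms, there are $\widetilde{\mathcal O}(D(\lambda\omega)^{-q})$ pulls, with total inner regret $\widetilde{\mathcal O}(D(\lambda\omega)^{1-q})$. If $\omega=1/K$, these pulls are absorbed in the additive term too, because $\lambda\ge\kappa$. We obtain a probe with
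$$A=\widetilde{\mathcal O}(D),\qquad W=\widetilde{\mathcal O}\big(LSd^{1+q}(K/\kappa)^q\big).$$

**The climb.** Define $\omega$ in the same way from $\eta=(d^{1+q/2}/T)^{1/q}$. Run Steps 1 and 2, continuing Step 2 until $\gamma\le\omega$. The loss is $\widetilde{\mathcal O}(d^{1+q/2}\omega^{1-q})$.

Then play $u$ for the remaining rounds, or play $0$ if Step 1 ended with $r\le\omega/2$. By (1) and (2), this action has inner regret at most $C\eta$. Hence
$$U=\widetilde{\mathcal O}(d^{1/2+1/q}T^{1/p}+W).$$

Theorem 1, with $v_0=0$ and $\eta_0=LS$, finishes the proof. ∎

## Appendix D. Tools for the Lower Bounds

Consider one piece with parameter $\theta$, mean reward $b_\theta$ and height $v(\theta)$. Its noise may depend on its own history. Give each action a known weight $w(x)\ge1/n$.

A *strategy* pulls the piece adaptively at most $T$ times, using independent randomness. Let $\sigma$ be the first pull at which the total weight reaches $1$, and let $E$ be the event that this happens. Let $\mathcal H$ contain the strategy's randomness and all observations before pull $\sigma$, or all observations if $E$ fails. The event $E$ and the actions up to and including pull $\sigma$ are $\mathcal H$-measurable.

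**Lemma 4.** Let $n\le T/2$. Suppose two priors $\mathbb P_0,\mathbb P_1$ satisfy the following for every strategy.

1. Some admissible parameter has height $v_0$. With $\mathbb P_0$-probability at least $0.99$, $\theta$ is admissible and $v(\theta)\le v_0$. With $\mathbb P_1$-probability at least $0.99$, $\theta$ is admissible and $v(\theta)\ge v_0+\Delta$.
2. $\mathbb P_1(E)\le\mathbb P_0(E)+0.1$.
3. $\mathbb P_0\big(E\text{ and }\sum_{t\le\sigma}(v_0-b_\theta(x_t))<\Gamma\big)\le0.1$.

Then the minimax regret with $m$ such pieces is at least $c\min\{m\Gamma,T\Delta\}$.

**Proof.** Give piece $m$ height $v_0$. Draw the other parameters independently from $\mathbb P_0$, conditioned on its event in condition 1.

For each $i<m$, the algorithm together with the other pieces is a strategy for piece $i$. Let $\pi_i$ be the probability of $E$ for that strategy under the unconditioned $\mathbb P_0$.

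If every $\pi_i\ge1/2$, each of these pieces contributes regret at least $\Gamma$ with probability at least $0.39$. The expected regret is then at least $0.39(m-1)\Gamma$.

Otherwise choose $i$ with $\pi_i<1/2$, and draw its parameter from the conditioned $\mathbb P_1$ instead. With probability at least $0.39$, the event $E$ fails for this piece. It is then pulled fewer than $n$ times, and the regret is at least $T\Delta/2$. ∎

The next lemma shows that two Gaussian priors with separated heights stay indistinguishable until a constant fraction of the parameter has been learned.

**Lemma 5.** There are universal constants $C_0,\alpha>0$ with the following property. For $s>0$ put
$$\rho=(\sqrt d+10)s,\qquad u_0=s^2,\qquad u_1=(1+C_0/\sqrt d)^2s^2,\qquad\mathbb P_j=N(0,u_jI).$$
Suppose that for each prior $N(0,uI)$ with $u\in[u_0,u_1]$, the posterior given $\mathcal H$ is Gaussian. Suppose also that its covariance $\Sigma$ satisfies $\Sigma\preceq uI$ and
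$$\mathbb E\operatorname{tr}\Sigma\ge(1-\alpha)du. \tag{3}$$
Then:

1. $\mathbb P_0(\|\theta\|\le\rho)\ge0.995$ and $\mathbb P_1(\|\theta\|\ge\rho+s)\ge0.995$.
2. $|\mathbb P_1(E)-\mathbb P_0(E)|\le0.05$.
3. $\mathbb P_0(\langle X,\theta\rangle>\rho\|X\|/2)\le1/16$ for every $\mathcal H$-measurable vector $X$.

**Proof.** The first claim of part 1 is Gaussian concentration. The $0.005$-quantile of the norm of a standard Gaussian vector is at least $\max\{c\sqrt d,\sqrt d-C\}$. After multiplication by $1+C_0/\sqrt d$, it is at least $\sqrt d-C+cC_0$. This exceeds $\sqrt d+11$ for large $C_0$.

For part 2, the posterior variance of $\|\theta\|^2$ is at least $2\operatorname{tr}\Sigma^2\ge2(\operatorname{tr}\Sigma)^2/d$. The law of total variance and (3) give
$$\operatorname{Var}\big(\mathbb E[\|\theta\|^2\mid\mathcal H]\big)\le2du^2-2(1-\alpha)^2du^2\le4\alpha du^2 .$$
Let $F(u)$ be the probability of $E$ under the prior $N(0,uI)$. Differentiating the prior density and using Cauchy–Schwarz,
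$$|F'(u)|=\frac{\big|\operatorname{Cov}\big(\mathbf 1_E,\mathbb E[\|\theta\|^2\mid\mathcal H]\big)\big|}{2u^2}\le\frac{\sqrt{\alpha d}}{2u}.$$
Thus $|F(u_1)-F(u_0)|\le C_0\sqrt\alpha$. Choose $\alpha\le1/64$ so that this is at most $0.05$.

For part 3, (3) implies $\mathbb E\|\mathbb E[\theta\mid\mathcal H]\|^2\le\alpha ds^2$. Every $\mathcal H$-measurable unit vector $e$ therefore has
$$\mathbb E\langle e,\theta\rangle^2\le(\alpha d+1)s^2\le(\rho/8)^2.$$
Markov's inequality finishes the proof. ∎

We use two noise models to verify the hypotheses of Lemma 5.

**Gaussian noise.** Suppose each observation equals a known term plus $\langle\phi_t,\theta\rangle+N(0,1)$. Under adaptive sampling and stopping, the posterior is Gaussian, with $\Sigma=(u^{-1}I+\sum_t\phi_t\phi_t^\top)^{-1}$. Here the sum runs over the observations in $\mathcal H$. Consequently
$$du-\operatorname{tr}\Sigma\le u^2\sum_t\|\phi_t\|^2 . \tag{4}$$

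**Erasure noise.** Fix $\pi\in(0,1]$. The piece keeps a subspace $V$, initially $\{0\}$. When $x$ is pulled, it computes $g=\langle P_{V^\perp}x,\theta\rangle$ and draws an independent $B\sim\mathrm{Bernoulli}(\pi)$. It returns
$$\langle P_Vx,\theta\rangle+gB/\pi,$$
and it adds $x$ to $V$ if $B=1$.

The noise $g(B/\pi-1)$ has mean zero and $p$-th moment at most $2|g|^p\pi^{1-p}$. This is at most $1$ when $|g|\le\pi^{1/q}/2$. In the *actual* model we set the noise to zero whenever $|g|>\pi^{1/q}/2$, so Assumption 1 holds for every $\theta$. The *ideal* model omits this exception.

In the ideal model, include the coins among the observations. By induction, $P_V\theta$ is known and the posterior is $N(P_V\theta,uP_{V^\perp})$. Indeed, a pull with $B=0$ reveals nothing new, and a pull with $B=1$ reveals exactly $\langle x,\theta\rangle$. Hence
$$du-\mathbb E\operatorname{tr}\Sigma=u\,\mathbb E\dim V\le u\pi n . \tag{5}$$
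Given the past, $g$ is a centered Gaussian with variance at most $u$. So if $u\le c\pi^{2/q}/\log T$, the two models can be coupled to agree on all $T$ pulls with probability at least $0.99$.

## Appendix E. Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Use the weights $w\equiv1/n$, with $n\ge d^{1+q/2}$ chosen below.

- For Gaussian noise, take $s=c\sqrt{d/n}$.
- For erasure noise, take $\pi=\alpha d/n$ and $s=c(d/n)^{1/q}/\sqrt{\log T}$.

For small $c$, (4) or (5) gives (3), and the coupling above applies. Also $s\sqrt d\le c$. Thus $\rho\le1$, and both priors give probability at least $0.995$ to $\|\theta\|\le1$.

*The term $md^{3/2}$.* Take $n=\lceil T/(4m\sqrt d)\rceil$, $v_0=\rho$ and $\Delta=s$. On $E$, the vector $X=\sum_{t\le\sigma}x_t$ has norm at most $n$. Outside the event in Lemma 5(3),
$$\sum_{t\le\sigma}\big(\rho-\langle x_t,\theta\rangle\big)\ge n\rho/2=:\Gamma .$$
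Lemma 5 therefore verifies all three conditions of Lemma 4, with room for the coupling errors. Since $m\Gamma\ge Ts/8$, the minimax regret is at least $cTs$. In the two noise models this gives, respectively,
$$c\,d^{3/4}\sqrt{mT}\qquad\text{and}\qquad c\,(md^{3/2})^{1/q}T^{1/p}/\sqrt{\log T}.$$

*The term $md^{q/2}$.* Use erasure noise with the different choices
$$n=\lceil T/(4m)\rceil,\qquad \pi=0.05/n,\qquad s=c\pi^{1/q}/\sqrt{\log T}.$$
Let $\mathbb P_0$ be the point mass at $0$ and let $\mathbb P_1=N(0,s^2I)$. Condition 1 holds with $v_0=\Delta=c\sqrt d\,s$, and condition 3 holds with $\Gamma=n\Delta$.

Under $\mathbb P_0$ all rewards are zero. Under $\mathbb P_1$ the first $n$ rewards are all zero with probability at least $0.94$. This gives condition 2. The resulting bound is
$$cT\Delta\ge c\sqrt d\,m^{1/q}T^{1/p}/\sqrt{\log T}.$$

*The term $d^{1+q/2}$.* For bounded $d$, this follows from the first term. So we may assume that $\mathbb P_0(\|\theta\|\ge0.9\rho)\ge0.99$ for the prior of Lemma 5.

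Return to the original choices of $s$ and $\pi$, with $n=T$. Draw $\theta_1$ from $\mathbb P_0$ and set all other parameters to zero. A pull of another piece is equivalent to a pull of $x=0$ in the first piece.

With probability at least $0.8$, the parameter is admissible, $\|\theta_1\|\ge0.9\rho$, and $\sum_t\langle x_t,\theta_1\rangle\le T\rho/2$. The regret is then at least $0.4T\sqrt d\,s$. In the two noise models this gives
$$c\,d\sqrt T\qquad\text{and}\qquad c\,d^{1/2+1/q}T^{1/p}/\sqrt{\log T}.$$
The largest of the three bounds is comparable to the claimed one. ∎

**Proof of Proposition 1.** We use the moment-matching construction of Lepski et al. (1999) and Cai and Low (2011). For every even $k$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and which satisfy
$$\int|y|\,d\nu_1-\int|y|\,d\nu_0\ge c/k.$$

Take $k=2\lceil\log_2(10d)\rceil$, $n=\lceil T/(4m)\rceil$, $s=1/(2\sqrt n)$ and $w\equiv1/n$. Under $\mathbb P_j$, let the coordinates of $\theta/s$ be independent with law $\nu_j$. All these parameters are admissible.

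The height $\|\theta\|_1$ has variance at most $ds^2$. Let $v_0$ be the midpoint of its two means, and let $\Delta\ge cds/k$ be a quarter of their difference. For large $d$, Chebyshev's inequality gives
$$\mathbb P_0(v\le v_0-\Delta)\ge0.99,\qquad \mathbb P_1(v\ge v_0+\Delta)\ge0.99.$$
Conditions 1 and 3 follow, with $\Gamma=n\Delta$.

For condition 2, change the prior one coordinate at a time. Fix all coordinates except the $j$th. Append to $\mathcal H$ one artificial Gaussian observation, chosen so that the squared coefficients of $\theta_j$ sum to exactly $n$.

The likelihood ratio against $\theta_j=0$ is then $\exp(yN-y^2/2)$, where $y=\sqrt n\,\theta_j$ and $N$ is a statistic. This ratio has mean one for every real $y$, so $N$ is standard normal when $\theta_j=0$.

Let $\delta_l$ be the difference between the $l$th moments of $y$ under the two priors. Since $|y|\le1/2$, the squared $L^2$ distance between the two averaged likelihood ratios is
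$$\sum_{l>k}\delta_l^2/l!\le\sum_{l>k}4^{1-l}\le4^{1-k}.$$
Each change of coordinate therefore costs at most $2^{-k}$ in total variation, and $d2^{-k}\le0.1$. Lemma 4 gives regret at least $cT\Delta\ge cd\sqrt{mT}/\log d$. ∎

## Appendix F. Proof of Theorem 4

Put $h=1$ if $q=2$, and $h=d^{(1+q/2)/(q-2)}$ if $q>2$. Let $\zeta=1/(6hd)$.

### F.1 Finding the Peaks

In this subsection, "small" means small in terms of $\epsilon,d,m,M,C_1$, and independent of $T$.

**Lemma 6.** There is a radius $R\in(0,1]$ such that, for any $\varrho_0,\eta_0>0$, the following can be computed from $\mathcal O(\log T)$ pulls: a number $v_0$, and at most $m$ affine maps from $RB_d$ into $B_d$. With probability at least $1-1/T$, the compositions $f_i$ of $b$ with these maps satisfy:

- $\|\nabla^2f_i+I\|\le\zeta$ on $RB_d$;
- the maximizer of $f_i$ has norm at most $\varrho_0$, and $|\max f_i-v_0|\le2\eta_0$;
- $\max_i\max f_i=b^*$.

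The implied constant is independent of $T$ and $b$.

**Proof.** We first show that there are $c_0,\lambda>0$ such that every $b\in\mathcal N$ satisfies
$$b(x)\ge b^*-c_0\quad\Longrightarrow\quad\|x\|\le0.6\ \text{ and }\ \nabla^2b(x)\preceq-\lambda I. \tag{6}$$
The first conclusion follows from Assumption 5 when $c_0\le C_1/100$.

For the second, take a unit vector $e$ and a small $\ell$. Among the points $x+j\ell e$ with $1\le j\le m+1$, one is at distance at least $\ell/2$ from $Z$. For that $j$,
$$b(x+j\ell e)+b(x-j\ell e)-2b(x)\le2c_0-C_1\ell^2/4 .$$
Choose first $\ell$ and then $c_0$ small. Taylor's formula gives
$$(j\ell)^2e^\top\nabla^2b(x)e\le2c_0-C_1\ell^2/4+M(j\ell)^3/3\le-C_1\ell^2/8 .$$
This proves (6), with $\lambda=C_1/(8(m+1)^2)$.

By the Arzelà–Ascoli theorem, $\mathcal N$ is precompact in $C^2(B_d)$. So for every $\delta>0$ there are a finite grid and a $\delta'>0$ with the following property: two members of $\mathcal N$ that agree within $3\delta'$ on the grid are within $\delta$ in $C^2$.

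Estimate $b$ on the grid within $\delta'$, by Lemma 1(1). Choose the best-fitting $\hat b$ from a fixed finite $\delta'$-net of $\mathcal N$ in the supremum norm. With probability at least $1-1/T$, we have $\|\hat b-b\|_{C^2}\le\delta$.

Let $v_0=\max\hat b$. For a small $c_2\le\min\{c_0,\eta_0\}$, list the critical points $z_i$ of $\hat b$ with $\hat b(z_i)\ge v_0-c_2$. By (6) and Assumption 4, they are at least $\lambda/M$ apart. Each is within $\sqrt{c_2/C_1}$ of the set $Z$ belonging to $\hat b$. Hence there are at most $m$ of them.

Put $H_i=-\nabla^2\hat b(z_i)$ and $f_i(x)=b(z_i+H_i^{-1/2}x)$. For small $R$, these maps send $RB_d$ into $B_d$, and
$$\|\nabla^2f_i+I\|\le(\delta+MR/\sqrt\lambda)/\lambda,\qquad\|\nabla f_i(0)\|\le\delta/\sqrt\lambda .$$
Choose $R$ small, and choose $\delta\le c_2/2$ last. This gives the Hessian bound and, by strong concavity, the bound on the maximizer. Also $|\max f_i-v_0|\le c_2+\delta\le2\eta_0$.

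Finally, a global maximizer $x^*$ of $b$ lies in $\frac12B_d$. It satisfies $\hat b(x^*)\ge v_0-2\delta$ and $\|\nabla\hat b(x^*)\|\le\delta$. By (6), $\hat b$ is $\lambda/2$-strongly concave on a ball of fixed radius around $x^*$. For small $\delta$, it has a local maximizer within $2\delta/\lambda$ of $x^*$, with value at least $\hat b(x^*)$. That point is one of the $z_i$. The image of the $i$th map contains the ball of radius $R/\sqrt M$ around $z_i$, and so contains $x^*$. ∎

### F.2 The Upper Bound

Apply Lemma 6 with $\varrho_0=R/(2h)$ and $\eta_0=\varrho_0^2/\sqrt d$. Its pulls and its failure event cost at most $C'\log T$. We then run Algorithm 1 with the functions $f_i$ as the pieces.

Fix one such function $f$, with maximizer $x^*$ and height $v$. Both subroutines use finite-difference steps in the manner of Kiefer and Wolfowitz (1952).

Start from $x_0=0$. At stage $k$, put $\varrho=\varrho_k=2^{-k}\varrho_0$. Estimate $f$ at the $2d$ points $x_k\pm h\varrho e_j$, each with root mean square error at most $h\varrho^2/(4\sqrt d)$. Use sample means if $q=2$, and Lemma 1(2) otherwise. Let $\hat g$ be the vector of central difference quotients, and let $x_{k+1}$ be the projection of $x_k+\hat g$ onto $\frac R2B_d$.

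We claim that $\mathbb E\|x_k-x^*\|^2\le\varrho_k^2$. Suppose this holds at stage $k$, and let $g$ be the noiseless version of $\hat g$. The Hessian bound gives
$$\|g-(x^*-x_k)\|\le\zeta\big(\|x^*-x_k\|+h\varrho\sqrt d/2\big).$$
Therefore
$$\big(\mathbb E\|g-(x^*-x_k)\|^2\big)^{1/2}\le\frac{\varrho}{4\sqrt d}. \tag{7}$$
Each coordinate of $\hat g-g$ has conditional root mean square at most $\varrho/(4\sqrt d)$. The error of $x_{k+1}$ thus has root mean square at most $\varrho/2$, which proves the claim.

Stage $k$ has a deterministic length of at most $Cd^{1+q/2}h^{-q}\varrho^{-2q}$. Each of its pulls has expected inner regret at most $Ch^2\varrho^2$.

**Case $q=2$.** The climb runs the stages until time is exhausted. This gives
$$U\le C\sum_k\varrho_k^2\min\{T,d^2\varrho_k^{-4}\}\le Cd\sqrt T .$$

The probe stops at the first $k$ with $\varrho^2=\varrho_k^2\le c\sqrt d\,\eta$. By the choice of $\eta_0$, we also have $\varrho^2\ge c\sqrt d\,\eta/4$. At $x_k$, it computes two successive gradient estimates $\hat g,\hat g'$ as above. It also averages $\lceil d/\varrho^4\rceil$ rewards at $x_k$ to obtain $\hat f$. It returns
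$$\hat v=\hat f+\tfrac12\langle\hat g,\hat g'\rangle .$$
Using cross products to remove the bias of a quadratic functional is classical (Bickel and Ritov, 1988). There are four sources of error.

1. The sample mean satisfies $\mathbb E|\hat f-f(x_k)|\le\varrho^2/\sqrt d$.
2. The Hessian bound gives $\mathbb E\big|v-f(x_k)-\frac12\|x^*-x_k\|^2\big|\le\zeta\varrho^2$.
3. By (7) and Cauchy–Schwarz, $\mathbb E\big|\|g\|^2-\|x^*-x_k\|^2\big|\le\varrho^2/\sqrt d$.
4. We have $\langle\hat g,\hat g'\rangle-\|g\|^2=\langle g,\hat g-g\rangle+\langle\hat g,\hat g'-g\rangle$. In each inner product, the first vector is determined before the noise in the second is drawn. The coordinates of the second vector are martingale differences with conditional variance at most $\varrho^2/(16d)$. So both inner products have second moment at most $C\varrho^4/d$.

Hence $\mathbb E|\hat v-v|\le C\varrho^2/\sqrt d$, which is at most $\eta/8$ for small $c$. Markov's inequality gives the required confidence.

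The probe uses at most $Cd^2\varrho^{-4}\le Cd/\eta^2$ pulls. Its expected inner regret is at most $Cd^2\varrho^{-2}\le Cd^{3/2}/\eta$. Thus $A=Cd^{3/2}$ and $W=0$.

**Case $q>2$.** By the choice of $h$, a stage uses at most $C\varrho^{-2q}$ pulls and has expected inner regret at most $C\varrho^{2-2q}$.

The probe stops at the first $k$ with $\varrho_k^2\le\eta/16$. It returns an estimate of $f(x_k)$ with root mean square error $\eta/16$. Its expected error is at most $\eta/8$, so $A=C$ and $W=0$.

The climb stops at the first $k$ with $\varrho_k^2\le T^{-1/q}$ and then stays at $x_k$. This gives $U=CT^{1/p}$.

In both cases, Theorem 1 proves part 1.

### F.3 The Lower Bound

Choose distinct points $z_1,\dots,z_m\in\frac14B_d$, and choose $R\le1/4$ so that they are at least $7R$ apart. The pieces are their Voronoi cells.

Let $\chi$ be smooth and nondecreasing, with $\chi(y)=y$ for $y\le4R^2$, and constant for $y\ge9R^2$. Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on $RB_d$ and to $0$ outside $2RB_d$. On the $i$th cell define
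$$\phi(x)=(x-z_i)\psi(x-z_i),\qquad b(x)=-\tfrac12\chi(\|x-z_i\|^2)+\langle\theta_i,\phi(x)\rangle .$$

Call $\theta_i$ admissible if $\|\theta_i\|\le R/8$. Within distance $R$ of $z_i$, we then have
$$b(x)=\tfrac12\|\theta_i\|^2-\tfrac12\|x-z_i-\theta_i\|^2,$$
and elsewhere in the cell $b\le-R^2/4$. So $b\in\mathcal N$, with $Z=\{z_i+\theta_i\}$, for suitable $M$ and $C_1$ independent of $T$. The height of the piece is $\frac12\|\theta_i\|^2$. Throughout the cell,
$$b(x)\le\langle\theta_i,\phi(x)\rangle-\tfrac12\|\phi(x)\|^2 . \tag{8}$$

**Case $\epsilon=1$.** Use Gaussian noise and the priors of Lemma 5, with
$$s^4=c/n,\qquad w(x)=\frac{\|\phi(x)\|^2+\rho^2}{n\rho^2}.$$
The observations in $\mathcal H$ have $\sum_t\|\phi(x_t)\|^2\le n\rho^2\le121nds^2$. So (4) implies (3) for small $c$. As $n\to\infty$, the parameters are admissible with probability tending to one.

On $E$, put
$$X=\sum_{t\le\sigma}\phi(x_t),\qquad Y=\sum_{t\le\sigma}\big(\|\phi(x_t)\|^2+\rho^2\big).$$
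Then $Y\ge n\rho^2$ and $\|X\|\le Y/(2\rho)$. By Lemma 5(3), we have $\langle X,\theta\rangle\le Y/4$ outside an event of probability at most $1/16$.

Take $v_0=\rho^2/2$. By (8), outside that event,
$$\sum_{t\le\sigma}(v_0-b(x_t))\ge Y/2-\langle X,\theta\rangle\ge n\rho^2/4=:\Gamma .$$
Lemma 4 applies with $\Delta=\rho s$ and $n=\lceil T/(4m\sqrt d)\rceil$. It gives regret at least
$$cT\sqrt d\,s^2\ge c\,d^{3/4}\sqrt{mT}.$$

It remains to obtain the term $d\sqrt T$, and for this we may assume that $d$ is large. Take $n=T$, draw $\theta_1$ from $\mathbb P_0$, and set the other parameters to zero. Treat all of $B_d$ as one piece, with $\phi=0$ outside the first cell. Then (8) still holds, and $E$ is certain.

With probability at least $0.8$, the parameter is admissible, $\|\theta_1\|\ge0.9\rho$, and $\langle X,\theta_1\rangle\le Y/4$. The regret is then at least
$$0.4Y-Y/4\ge0.15\,T\rho^2\ge c\,d\sqrt T .$$

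**Case $\epsilon<1$.** Replace the term $\langle\theta_i,\phi(x)\rangle$ by $a_i\psi(x-z_i)$. For $0\le a_i\le R^2/4$, the function again lies in $\mathcal N$, and the height of piece $i$ is $a_i$. Take
$$n=\lceil T/(4m)\rceil,\qquad w\equiv1/n,\qquad \pi=0.1/n,\qquad v_0=\Delta=\pi^{1/q}/4.$$
Let $a_i=0$ under $\mathbb P_0$ and $a_i=2\Delta$ under $\mathbb P_1$.

Use the noise $a_i\psi(x-z_i)(B/\pi-1)$, with independent $B\sim\mathrm{Bernoulli}(\pi)$. As in Appendix D, it satisfies Assumption 1. The two priors produce the same observations until some coin equals $1$, which happens within $n$ pulls with probability at most $0.1$.

For large $T$, Lemma 4 therefore applies with $\Gamma=n\Delta$. It gives regret at least $cT\Delta\ge c\,m^{1/q}T^{1/p}$. ∎
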